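\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{Definition}{Definition}
\newtheorem{Remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathcal F}
\newcommand{\Y}{\mathcal Y}
\newcommand{\diff}{\,\mathrm{d}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator*{\esssup}{ess\,sup}

\title{Global Bounds and Worst-Case Disturbance Growth\\ in High-Gain Vehicular Platoons with Communication Range $r$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Spacing errors in a platoon with constant spacing policy tend to grow with its length, and a longer communication range is a natural remedy. This note quantifies the remedy for the nonlinear protocol of Wu, Zhang and Dimarogonas, in which each of $n$ followers listens to $r$ vehicles ahead and the spacing maps have bounded, diagonally dominant Jacobians. That protocol was known to be semi-globally practically stable for sufficiently high control gains. We prove global exponential input-to-state stability whenever all control gains are at least $k$ and $k$ exceeds an explicit constant independent of $n$, $r$, the initial state and the disturbance. The peak-to-peak gain from disturbances to spacing errors is then at most
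\[
\frac{N}{\eta k}\exp\Big(C\Big[\frac{n}{rk}+n\omega+n\sqrt{\frac{\omega}{r}}\Big]\Big).
\]
Here $\eta$ is the dominance margin, $C$ depends only on $\eta$ and the slope bound, $\omega\le 1/k$ bounds the differences of consecutive inverse control gains, and $N=\lceil n/r\rceil+\lceil (n-1)/r\rceil$. For $r=1$ one takes $N=1$ and $\omega=0$. For $k$ above a further such constant, the bound is sharp in the worst case over the protocol class, up to a constant factor and the value of $C$. The factor $N/\eta$ is exact as $k\to\infty$. With equal control gains above the explicit threshold and $r\ge2$, a family of these platoons is $\mathcal L_\infty$ string stable if and only if $n/(rk)$ stays bounded.
\end{abstract}

\section{Introduction}

Driving in closely spaced platoons saves fuel and road capacity. Since radio links have a limited reach, a vehicle in a long platoon has to be controlled from the data of nearby vehicles. A disturbance is then passed along the string, and the resulting spacing errors determine how short the gaps can safely be.

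A platoon is string stable if these errors admit a bound that does not depend on its length (see the survey by \citealp{feng}). For collision avoidance the relevant version is $\mathcal L_\infty$ string stability \citep{swaroop,besselink}. When all vehicles receive the state of the leader, \cite{monteil} established this property for nonlinear bidirectional protocols by contraction arguments.

Without leader information, most results on constant spacing are negative. \cite{seiler} showed that errors grow geometrically under homogeneous linear predecessor following. \cite{yadlapalli} and \cite{middleton} obtained limitations for linear formations with a restricted communication range. In asymmetric bidirectional linear platoons the stability margin can be independent of the length \citep{hao}, while the disturbance gain grows exponentially \citep{herman}. \cite{farnam} extended the impossibility to homogeneous nonlinear discrete-time controllers, and pointed out that control gains increasing with the length can avoid it in continuous time. More recently, \cite{mudhangulla} studied a local propagation coefficient for identical linear agents with $r$ predecessors.

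The closest work is that of \cite{wu}, who introduced a nonlinear protocol with a variable range $r$. Write $\epsilon$ for the inverse of the smallest control gain and $m:=\lceil n/r\rceil$. Their main result \citep[Thm.~3]{wu} bounds the spacing errors up to an offset $\sigma>0$, for initial states and disturbances of size at most $\delta$. It requires $\epsilon$ to be below an unspecified threshold that depends on $\delta$, $\sigma$ and the platoon. The disturbance enters with a coefficient $O(\epsilon\sqrt m)$ for fixed $n$. The dependence of the hidden constant on $n$ and $r$ was left open; with the weights and the contraction rate of their Example~1, the coefficient is of order $\epsilon m^{5/2}$. Explicit estimates are available for general contractive two-time-scale systems \citep{delvecchio,cothren}. They involve Lipschitz constants and contraction rates, which for this protocol depend on $n$.

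We keep the protocol and the assumptions on its spacing maps, and strengthen this result in three ways.
\begin{enumerate}
\item The estimate becomes global and has no offset. The threshold on $\epsilon$ and the exponential decay rate are explicit and independent of $n$ and $r$ (Theorem~\ref{thm:main}).
\item The dependence of the disturbance gain on the length, the range, the size of the control gains and their mismatch is explicit. For $\epsilon$ below a constant, it is matched by a worst-case lower bound, up to a constant factor and a constant in the exponent (Theorem~\ref{thm:lower}). In the high-gain limit the true order is $\epsilon m$ for $r\ge2$ and $\epsilon$ for $r=1$.
\item For equal control gains above the threshold and $r\ge2$, we obtain a necessary and sufficient condition for $\mathcal L_\infty$ string stability (Theorem~\ref{thm:string}).
\end{enumerate}
The coordinates and the contractivity of the reduced system are taken from \cite{wu}. Exponential weights in time \citep{dv} and geometric weights in space \citep{trefethen} are classical tools. The step specific to this note is an estimate for the \emph{differences} of the fast variables, in which the long-range coupling cancels except for a term proportional to the gain mismatch.

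Section~\ref{sec:pre} fixes the notation and Section~\ref{sec:prob} describes the platoon. The upper and lower bounds are proved in Section~\ref{sec:main} and applied to string stability in Section~\ref{sec:string}. Section~\ref{sec:num} evaluates them on an example.

\section{Preliminaries}\label{sec:pre}

For $\lambda\ge1$ and an $n$-vector $u$, let $|u|_\lambda:=\max_i\lambda^{-i}|u_i|$. The induced matrix norm and matrix measure are
\[
|B|_\lambda=\max_i\sum_j\lambda^{j-i}|B_{ij}|,\qquad
\mu_\lambda(B)=\max_i\Big\{B_{ii}+\sum_{j\ne i}\lambda^{j-i}|B_{ij}|\Big\}.
\]
Given a rate $\alpha\ge0$ and a finite horizon $T$, the norm of a signal is
\[
\|f\|_\lambda:=\esssup_{0\le t\le T}\ \exp(\alpha t)|f(t)|_\lambda .
\]
We omit the subscript when $\lambda=1$ and for scalar signals. Thus $|\cdot|$ is the maximum norm, and $\|f\|_\lambda\le\|f\|\le\lambda^n\|f\|_\lambda$. Vector entries with index $i\le0$ are zero unless stated otherwise.

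We use the standard estimate for contractive linear systems \citep{desoer}.

\begin{Proposition}\label{prop:iss}
Let $\dot u=B(t)u+f(t)$, where $B$ is continuous, $f$ is locally essentially bounded, and $\mu_\lambda(B(t))\le-\gamma$. Then
\[
|u(t)|_\lambda\le\exp(-\gamma t)|u(0)|_\lambda+\int_0^t\exp(-\gamma(t-\tau))|f(\tau)|_\lambda\diff\tau .
\]
\end{Proposition}

If $\gamma>\alpha$ and $t\le T$, the integral is at most $(\exp(-\alpha t)-\exp(-\gamma t))\|f\|_\lambda/(\gamma-\alpha)$. In particular,
\begin{equation}\label{eq:max}
\|u\|_\lambda\le\max\Big\{|u(0)|_\lambda,\ \frac{\|f\|_\lambda}{\gamma-\alpha}\Big\}.
\end{equation}

For $c>\alpha$, define the low-pass filter $(\F f)(t):=c\int_0^t\exp(-c(t-\tau))f(\tau)\diff\tau$. It satisfies $\frac{\mathrm d}{\mathrm dt}\F f=c(f-\F f)$, and
\begin{equation}\label{eq:Fnorm}
\|\F f\|_\lambda\le\frac{c}{c-\alpha}\|f\|_\lambda,\qquad
\Big\|\frac{\mathrm d}{\mathrm dt}\F f\Big\|_\lambda\le\frac{2c^2}{c-\alpha}\|f\|_\lambda .
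\end{equation}
For absolutely continuous $f$, integration by parts gives
\begin{equation}\label{eq:Fdot}
\frac{\mathrm d}{\mathrm dt}\F f=\F\dot f+c\exp(-ct)f(0).
\end{equation}

\section{Problem formulation}\label{sec:prob}

A leader with position $p_0$ and velocity $v_0$ is followed by $n$ vehicles with dynamics
\[
\dot p_i=v_i,\qquad \dot v_i=u_i+\theta_i,\qquad i=1,\dots,n.
\]
The control $u_i$ and the disturbance $\theta_i$ are taken per unit mass. The gaps are $x_i:=p_{i-1}-p_i$, their desired values are $e_i$, and the spacing error is $\xi:=x-e$. The total disturbance $w_i:=\theta_i-\dot v_0$ is measurable and locally essentially bounded.

Let $d_i(x_i,x_{i+1})$, $i<n$, and $d_n(x_n)$ be $C^1$ spacing maps that vanish at $x=e$. Put $a_i:=\partial d_i/\partial x_i$ and $b_i:=-\partial d_i/\partial x_{i+1}$, so that $b_n=0$. We fix constants $c>\eta>0$ and assume throughout that
\begin{equation}\label{eq:assd}
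b_i\ge0,\qquad a_i-b_i\ge\eta,\qquad a_i\le c,\qquad\text{for all } i \text{ and all } x\in\R^n .
\end{equation}
These are Conditions (9)--(10) of \cite{wu}, except that $b_i=0$ is also allowed. Their protocol with range $r\in\{1,\dots,n\}$ is
\begin{equation}\label{eq:protocol}
u_i=-k_i\Big(v_i-\sum_{j=0}^{r-1}d_{i-j}-v_{i-r}\Big)+a_i(v_{i-1}-v_i)-b_i(v_i-v_{i+1}),
\end{equation}
where $v_i:=v_0$ for $i\le0$.

We describe the control gains $k_i>0$ by their inverses $\epsilon_i:=1/k_i$ and two numbers $0\le\omega\le\epsilon$:
\begin{equation}\label{eq:assk}
\epsilon_i\le\epsilon\quad(1\le i\le n),\qquad\text{and, if } r\ge2,\quad|\epsilon_i-\epsilon_{i-1}|\le\omega\quad(2\le i\le n).
\end{equation}
For $r\ge2$, the value $\omega=0$ means equal gains, while $\omega=\epsilon$ allows arbitrary gains $k_i\ge1/\epsilon$. \emph{For $r=1$ the differences are unrestricted and we always set $\omega:=0$.} Finally, let
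\[
m:=\Big\lceil\frac nr\Big\rceil,\qquad
N:=\begin{cases}1,& r=1,\\ \lceil n/r\rceil+\lceil (n-1)/r\rceil,& r\ge2.\end{cases}
\]
Note that $n/r\le N\le4n/r$ for $r\ge2$.

The \emph{disturbance gain} of a platoon is
\[
\Gamma:=\sup_{w}\ \frac{\sup_{t\ge0}|\xi(t)|}{\esssup_{t\ge0}|w(t)|},
\]
where $w$ is nonzero and essentially bounded, $\xi(0)=0$, and $v_i(0)=v_0(0)$ for all $i$. The \emph{worst-case gain} $\Gamma^*=\Gamma^*(n,r,\epsilon,\omega)$ is the supremum of $\Gamma$ over all spacing maps and control gains that satisfy \eqref{eq:assd} and \eqref{eq:assk}.

\section{Main results}\label{sec:main}

Let $S$ be the shift matrix, $(Su)_i=u_{i-1}$. Define $L:=I-S$ and $A:=-\diag(k_i)(I-S^r)$, and let $H$ be the matrix with $(Hu)_i=\sum_{j<i}u_j$. Following \cite{wu}, set
\[
z_i:=v_i-v_0-d_i,\qquad y:=z-Hd .
\]
The bracket multiplying $-k_i$ in \eqref{eq:protocol} equals $y_i-y_{i-r}$, and the last two terms add up to $\dot d_i$. Hence $\dot z=Ay+w$, and the closed loop is
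\begin{align}
\dot\xi&=-d-q,\qquad q:=Ly,\label{eq:xsys}\\
\dot y&=Ay+w-H\dot d .\label{eq:ysys}
\end{align}
In the coordinates $(\xi,z)$ the vector field is globally Lipschitz. Solutions are therefore unique and exist for all $t\ge0$, and all finite-horizon norms below are finite.

We first estimate the two subsystems separately. The spacing error turns out to depend only on the size of a filtered version of $q$.

\begin{Lemma}\label{lem:x}
Let $\lambda\ge1$ satisfy $\eta_\lambda:=c-\lambda(c-\eta)>\alpha$, and put $\gamma_\lambda:=\frac{c-\alpha}{c(\eta_\lambda-\alpha)}$. Let $J:=\partial d/\partial x$. Then $|J|_\lambda\le2c-\eta_\lambda$, $|d|_\lambda\le(2c-\eta_\lambda)|\xi|_\lambda$, and
\begin{equation}\label{eq:slow}
|\xi(t)|_\lambda\le\exp(-\eta_\lambda t)|\xi(0)|_\lambda+\gamma_\lambda\exp(-\alpha t)\|\F q\|_\lambda,\qquad 0\le t\le T .
\end{equation}
\end{Lemma}

\begin{proof}
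By \eqref{eq:assd}, $b_i\le c-\eta$. Thus $a_i-\lambda b_i\ge\eta_\lambda$ and $a_i+\lambda b_i\le2c-\eta_\lambda$. This gives
\[
|J|_\lambda\le2c-\eta_\lambda,\qquad \mu_\lambda(-J)\le-\eta_\lambda,\qquad |I-J/c|_\lambda\le1-\eta_\lambda/c .
\]
We have $d=M\xi$ with $M:=\int_0^1J(e+\tau\xi)\diff\tau$, and $M$ obeys the same three bounds by convexity. The variable $\psi:=\xi+\F q/c$ satisfies $\psi(0)=\xi(0)$ and
\[
\dot\psi=-M\xi-\F q=-M\psi-(I-M/c)\F q .
\]
Apply Proposition~\ref{prop:iss} to $\psi$, and use $\frac1c+\frac{1-\eta_\lambda/c}{\eta_\lambda-\alpha}=\gamma_\lambda$.
\end{proof}

Let $\Y g$ denote the solution of $\dot u=Au+g$ with $u(0)=0$. Although $|H|=n-1$, the constant in part (b) of the next result does not depend on $n$.

\begin{Lemma}\label{lem:y}
Let $\alpha\epsilon<1$ and $P:=(1-\alpha\epsilon)^{-m}$.
\begin{itemize}
\item[(a)] For every vector $u^0$ and signal $g$, $\ \|\exp(At)u^0\|\le P|u^0|$ and $\|(\Y g)_i\|\le\epsilon P\lceil i/r\rceil\|g\|$.
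\item[(b)] If $\lambda>1$ and $\Delta:=1-\lambda^{-r}-\alpha\epsilon>0$, then
\[
\|L\Y Hg\|_\lambda\le\Lambda\|g\|_\lambda,\qquad
\Lambda:=\frac1{\lambda\Delta}\Big(\epsilon+\omega\,\frac{1-\lambda^{-r}}{(\lambda-1)\Delta}\Big).
\]
\end{itemize}
\end{Lemma}

\begin{proof}
Consider the chain $\epsilon_i\dot u_i=-u_i+u_{i-r}+f_i$. The scalar case of \eqref{eq:max} gives
\begin{equation}\label{eq:step}
\|u_i\|\le\max\Big\{|u_i(0)|,\ \frac{\|u_{i-r}\|+\|f_i\|}{1-\alpha\epsilon}\Big\}.
\end{equation}
Part (a) follows by induction on $\lceil i/r\rceil$, with $f=0$ and with $f_i=\epsilon_ig_i$, respectively. Multiplying \eqref{eq:step} by $\lambda^{-i}$ and maximizing over $i$ shows that
\begin{equation}\label{eq:chain}
\|u\|_\lambda\le\|f\|_\lambda/\Delta\qquad\text{if } u(0)=0 .
\end{equation}

For (b), let $u:=\Y Hg$, $h:=Lu$, and $\nu:=-Au=Hg-\dot u$. All three vanish at $t=0$. Differentiating $\epsilon_i\nu_i=u_i-u_{i-r}$ gives
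\[
\epsilon_i\dot\nu_i=-\nu_i+\nu_{i-r}+\sum_{j=1}^rg_{i-j}.
\]
By \eqref{eq:chain},
\begin{equation}\label{eq:nu}
\|\nu\|_\lambda\le\frac{1-\lambda^{-r}}{(\lambda-1)\Delta}\|g\|_\lambda .
\end{equation}
If $r=1$, then $h_i=\epsilon_i\nu_i$, so $\|h\|_\lambda\le\epsilon\|g\|_\lambda/(\lambda\Delta)$, as claimed. For $r\ge2$, combine the identities
\[
\dot h_i=g_{i-1}-\nu_i+\nu_{i-1},\qquad h_i-h_{i-r}=\epsilon_i\nu_i-\epsilon_{i-1}\nu_{i-1}
\]
to obtain
\[
\epsilon_i\dot h_i=-h_i+h_{i-r}+\epsilon_ig_{i-1}+(\epsilon_i-\epsilon_{i-1})\nu_{i-1}.
\]
The terms containing $\nu_{i-1}$ are absent for $i=1$. Now \eqref{eq:chain} gives $\|h\|_\lambda\le(\epsilon\|g\|_\lambda+\omega\|\nu\|_\lambda)/(\lambda\Delta)$, and \eqref{eq:nu} completes the proof.
\end{proof}

The two lemmas combine into a small-gain criterion with a free weight $\lambda$. We write $y^\circ(t):=\exp(At)y(0)$ for the solution of the boundary layer system.

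\begin{Proposition}\label{prop:sg}
Let $\lambda>1$ and $0\le\alpha<\eta_\lambda$. Suppose that $\Delta>0$ and
\[
\ell:=\frac{2c(2c-\eta_\lambda)}{\eta_\lambda-\alpha}\,\Lambda<1 .
\]
Put $Q:=\ell\lambda^n/(1-\ell)$. Then every solution satisfies, for $0\le t\le T$,
\begin{align}
|\xi(t)|&\le\exp(-\eta t)|\xi(0)|\nonumber\\
&\quad+\frac{\exp(-\alpha t)}{\eta-\alpha}\Big[\epsilon NP(1+2cm\epsilon)(1+Q)\big(\|w\|+2c|z(0)|\big)+cQ|\xi(0)|\Big],\label{eq:sgx}\\
\|y-y^\circ\|&\le\epsilon mP\Big[\|w\|+8cn\lambda^nP\big(c\|\xi\|+|y(0)|+\epsilon m\|w\|\big)\Big].\label{eq:sgy}
\end{align}
\end{Proposition}

\begin{proof}
Define
\[
g:=\frac{\mathrm d}{\mathrm dt}\F d,\qquad \tilde w:=\F w+c\exp(-ct)z(0),\qquad W:=\frac c{c-\alpha}\|w\|+2c|z(0)| .
\]
Then $\|\tilde w\|\le W-c|z(0)|$. Apply $\F$ to \eqref{eq:ysys}, and use \eqref{eq:Fdot} for $y$ and for $d$. Since $y(0)+Hd(x(0))=z(0)$, we obtain $\F y=\Y(\tilde w-Hg)$. Thus
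\[
\F q=q^w-q^d,\qquad q^w:=L\Y\tilde w,\qquad q^d:=L\Y Hg .
\]

We claim that
\begin{equation}\label{eq:qw}
\|q^w\|\le\epsilon NP(1+2cm\epsilon)W .
\end{equation}
For $r\ge2$ this follows from Lemma~\ref{lem:y}(a), applied to the entries $i$ and $i-1$. For $r=1$, let $u:=\Y\tilde w$, so that $q^w_i=\epsilon_i(\tilde w_i-\dot u_i)$. We have $\dot u=\exp(At)\tilde w(0)+\Y\dot{\tilde w}$, with $\tilde w(0)=cz(0)$ and $\dot{\tilde w}=c(w-\tilde w)$. Lemma~\ref{lem:y}(a) gives $\|\dot u\|\le Pc|z(0)|+2cm\epsilon PW$, and \eqref{eq:qw} follows again.

By Lemma~\ref{lem:y}(b), \eqref{eq:Fnorm}, Lemma~\ref{lem:x}, and $1/\gamma_\lambda\le c$,
\[
\|q^d\|_\lambda\le\Lambda\frac{2c^2}{c-\alpha}(2c-\eta_\lambda)\big(|\xi(0)|+\gamma_\lambda\|\F q\|_\lambda\big)
\le\ell\big(c|\xi(0)|+\|q^w\|+\|q^d\|_\lambda\big).
\]
Therefore $\|q^d\|\le\lambda^n\|q^d\|_\lambda\le Q(c|\xi(0)|+\|q^w\|)$, and
\[
\|\F q\|\le(1+Q)\|q^w\|+cQ|\xi(0)| .
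\]
Inserting this and \eqref{eq:qw} into \eqref{eq:slow} with weight $1$ proves \eqref{eq:sgx}.

Next, \eqref{eq:ysys} gives $y=y^\circ+\Y w-\Y H\dot d$. With $V:=P(|y(0)|+\epsilon m\|w\|)$, Lemma~\ref{lem:y} yields $\|q\|_\lambda\le2V+\Lambda\|\dot d\|_\lambda$. Since $\dot d=-J(d+q)$ and $(2c-\eta_\lambda)\Lambda\le\ell/2<1/2$,
\[
\|\dot d\|_\lambda\le2c\,(2c\|\xi\|+2V)+\tfrac12\|\dot d\|_\lambda .
\]
Hence $\|H\dot d\|\le n\lambda^n\|\dot d\|_\lambda\le8cn\lambda^n(c\|\xi\|+V)$. Applying Lemma~\ref{lem:y}(a) to $y-y^\circ=\Y(w-H\dot d)$ proves \eqref{eq:sgy}.
\end{proof}

The weight costs a factor $\lambda^n$, so it should be as close to $1$ as the condition $\ell<1$ permits. This leads to the quantities
\begin{equation}\label{eq:rho}
\kappa:=\frac{40c^2}{\eta},\qquad
\rho:=\frac{8c}{\eta}\Big(\frac{\kappa\epsilon}r+\kappa\omega+\sqrt{\frac{\kappa\omega}r}\Big),\qquad
k_*:=\frac{4000c^4}{\eta^3}.
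\end{equation}

\begin{Theorem}\label{thm:main}
Consider the protocol \eqref{eq:protocol} under \eqref{eq:assd} and \eqref{eq:assk}. Suppose that $\kappa\epsilon\le1$ and $\rho\le1$. Both conditions hold for all $n$, $r$ and $\omega\le\epsilon$ if $\epsilon\le1/k_*$. Then, for every initial state, every disturbance, every $\alpha\in[0,\eta/4]$ and all $0\le t\le T$,
\begin{align}
|\xi(t)|&\le\exp(-\eta t)|\xi(0)|\nonumber\\
&\quad+\frac{\exp(-\alpha t)}{\eta-\alpha}\Big[\epsilon N\exp(n\rho)\big(\|w\|+2c|z(0)|\big)+c\big(\exp(n\rho)-1\big)|\xi(0)|\Big],\label{eq:thmx}\\
\|y-y^\circ\|&\le\epsilon m\exp(n\rho)\Big[\|w\|+10cn\big(c\|\xi\|+|y(0)|+\epsilon m\|w\|\big)\Big].\label{eq:thmy}
\end{align}
In particular, the platoon is globally exponentially input-to-state stable with decay rate $\eta/4$, and
\begin{equation}\label{eq:upper}
\Gamma^*\le\frac{\epsilon N}{\eta}\exp(n\rho).
\end{equation}
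\end{Theorem}

\begin{proof}
If $\epsilon\le1/k_*$, then $\kappa\omega\le\kappa\epsilon\le\eta^2/(100c^2)$, so $\rho\le0.16+0.8<1$.

Now suppose that $\kappa\epsilon\le1$ and $\rho\le1$, and choose
\[
\beta_0:=\frac{\eta\rho}{8c}=\frac{\kappa\epsilon}r+\kappa\omega+\sqrt{\frac{\kappa\omega}r},\qquad
\beta:=\beta_0+\frac{\eta}{8cn},\qquad\lambda:=1+\beta .
\]
Since $\beta\le\eta/(4c)$, we have $\eta_\lambda\ge3\eta/4$ and $\eta_\lambda-\alpha\ge\eta/2$. Let $R:=1+1/(r\beta)$. Bernoulli's inequality gives $1-\lambda^{-r}\ge1/R$. Also $\kappa\epsilon R\le2$, so $\alpha\epsilon R\le1/80$. It follows that $\Delta\ge\frac{79}{80}(1-\lambda^{-r})$ and $\Lambda\le\frac54R(\epsilon+\omega/\beta)$. Using $\sqrt{\kappa\omega/r}\le\beta$, we get
\[
\ell\le\frac{8c^2}\eta\Lambda\le\frac\kappa4R\Big(\epsilon+\frac\omega\beta\Big)
=\frac14\Big(\kappa\epsilon+\frac{\kappa\epsilon/r+\kappa\omega}{\beta}+\frac{\kappa\omega/r}{\beta^2}\Big)
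\le\frac14\Big(\kappa\epsilon+\frac{\beta_0}\beta\Big)\le\frac12 .
\]
Thus Proposition~\ref{prop:sg} applies.

It remains to simplify the constants. We have $\kappa\epsilon\le n\beta_0\le n\rho/8$ and $\beta_0/\beta\le n\rho$, so $\ell\le\frac9{32}n\rho$. Moreover, $\lambda^n\le\exp((1+n\rho)/8)\le1.14\exp(n\rho/8)$. Hence
\[
1+Q\le1+2\ell\lambda^n\le1+\tfrac34n\rho\exp(n\rho/8)\le\exp(7n\rho/8).
\]
Finally, $P\le\exp(2\alpha\epsilon m)\le\exp(cm\epsilon)$ and $cm\epsilon\le2cn\epsilon/r\le n\rho/160$. Both $P(1+2cm\epsilon)$ and $P^2$ are therefore at most $\exp(n\rho/8)$. Substitution into \eqref{eq:sgx}--\eqref{eq:sgy} gives \eqref{eq:thmx}--\eqref{eq:thmy}.

For input-to-state stability, take $T=t$ and $\alpha=\eta/4$. Then $\exp(-\alpha t)\|w\|\le\esssup_{\tau\le t}|w(\tau)|$, the term $\|\xi\|$ in \eqref{eq:thmy} is bounded by \eqref{eq:thmx}, and $\|y^\circ\|\le P|y(0)|$. Taking $\alpha=0$ gives \eqref{eq:upper}.
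\end{proof}

\begin{Remark}
Theorem~\ref{thm:main} contains \citet[Thm.~3]{wu}. Fix $n$, $r$ and the ratios of the control gains, take $\alpha=0$, and let $\epsilon=\max_i\epsilon_i\to0$. Then $\rho\to0$. The second term of \eqref{eq:thmx} and the right side of \eqref{eq:thmy} tend to zero uniformly for bounded data, so they fall below any offset $\sigma$. In addition, letting $\epsilon\to0$ in their Proposition~2 gives $|y^\circ(t)|_*\le\exp(-\eta_2t/\epsilon)|y(0)|_*$, with their norm $|\cdot|_*$ and rate $\eta_2$. Their Condition~(20), which requires $k_i>2c(r-1)$, is not needed in Theorem~\ref{thm:main}.
\end{Remark}

We now show that neither the factor $N$ nor any of the three terms of $\rho$ is an artifact of the proof. The tool is a duality inequality for linear spacing maps.

\begin{Lemma}\label{lem:dual}
Under the conditions of Theorem~\ref{thm:main}, let $d_j=a_j\xi_j$ with constants $a_j\in[\eta,c]$, and let $\mathcal T$ be the transfer matrix from $w$ to $\xi$. Fix $s\in\mathbb C$ with $\operatorname{Re}s\ge0$ and $|s|=c$. For a complex sequence $\Pi=(\Pi_j)_{j\ge1}$, define
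\[
\phi_j:=\frac{sa_j}{s+a_j},\qquad
E_j(\Pi):=\sum_{i=j}^{j+r-1}k_i(\Pi_i-\Pi_{i+1})+s\Pi_j-\phi_j\Pi_{j+1},
\]
where the $k_i$ with $i>n$ are arbitrary. Then $|\mathcal T(s)|\le\Gamma$. If $\Pi_j=0$ for all $j>n$, then
\begin{equation}\label{eq:dual}
\sum_{j=1}^n|\Pi_j-\Pi_{j+1}|\le2c\,|\mathcal T(s)|\sum_{j=1}^n|E_j(\Pi)| .
\end{equation}
\end{Lemma}

\begin{proof}
The system is linear and exponentially stable. Hence $\Gamma$ is the largest row sum of the $\mathcal L_1$ norms of its impulse responses, which is at least $|\mathcal T(s)|$. In the Laplace domain, \eqref{eq:xsys}--\eqref{eq:ysys} read
\[
\hat q_j=-(s+a_j)\hat\xi_j,\qquad
\hat w_i=k_i\sum_{j=i-r+1}^i\hat q_j+s\sum_{j\le i}\hat q_j-\sum_{j<i}\phi_j\hat q_j .
\]
Exchanging the order of summation gives $\sum_{i\le n}(\Pi_i-\Pi_{i+1})\hat w_i=\sum_{j\le n}E_j(\Pi)\hat q_j$. Choose each $\hat w_i$ of modulus one so that all terms on the left are nonnegative. Then $|\hat q_j|\le2c|\mathcal T(s)|$, and \eqref{eq:dual} follows.
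\end{proof}

\begin{Theorem}\label{thm:lower}
\begin{itemize}
\item[(a)] Under the conditions of Theorem~\ref{thm:main}, $\Gamma^*\ge\epsilon N/\eta$. If all control gains equal $1/\epsilon$, then $\Gamma\ge\epsilon N/c$ for every choice of spacing maps satisfying \eqref{eq:assd}.
\item[(b)] There are constants $\epsilon_0\in(0,1/k_*]$ and $C_1,C_2>0$, depending only on $c$ and $\eta$, such that
\[
C_1\frac{\epsilon N}\eta\exp(C_2n\rho)\ \le\ \Gamma^*(n,r,\epsilon,\omega)\ \le\ \frac{\epsilon N}\eta\exp(n\rho)
\]
for all $1\le r\le n$, all $0<\epsilon\le\epsilon_0$, and all $0\le\omega\le\epsilon$ (with $\omega=0$ if $r=1$).
\end{itemize}
\end{Theorem}

\begin{proof}
(a) Let all $k_i=1/\epsilon$. Apply the constant disturbance with $w_i=1$ for $i\equiv n\pmod r$ and $w_i=-1$ otherwise. The solution is bounded by Theorem~\ref{thm:main}. Averaging $\dot z=Ay+w$ over $[0,T]$ and letting $T\to\infty$ shows that the time average of $y$ is $\epsilon(I-S^r)^{-1}w$. Its $n$th entry is $\epsilon\lceil n/r\rceil$. Its $(n-1)$st entry is $-\epsilon\lceil(n-1)/r\rceil$ if $r\ge2$, and $\epsilon(n-1)$ if $r=1$. So $q_n$ has average $\epsilon N$, and by \eqref{eq:xsys} $d_n$ has average $-\epsilon N$. Consequently,
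\begin{equation}\label{eq:static}
\sup_{t\ge0}|d_n(x_n(t))|\ge\epsilon N .
\end{equation}
We always have $|d_n|\le c|\xi_n|$, and $d_n=\eta\xi_n$ is admissible. This proves (a).

(b) The upper bound is \eqref{eq:upper}. Below, the symbols $O$, $\lesssim$, $\gtrsim$ and $\asymp$ hide positive constants depending only on $c$ and $\eta$, and $\epsilon_0$ is reduced finitely many times. Since $\rho\le1$, part (a) covers $n<6$. Assume $n\ge6$.

Call an integer $j$ \emph{marked} if its representative modulo $r$ in $\{1,\dots,r\}$ is even. No two consecutive integers are marked. For $r=1$ none is marked. For $r\ge2$, any three consecutive integers include a marked one, so at least $n/12$ of the indices $1\le j\le n/2$ are marked. We construct decaying solutions $\Psi$ of the equations $E_j(\Psi)=0$, truncate them, and apply Lemma~\ref{lem:dual}.

\emph{Step 1: equal gains.} Let $k_j=1/\epsilon$ and $s=\sqrt{-1}\,c$. Take $a_j=c$ for marked $j$ and $a_j=\eta$ otherwise. Denote by $\phi^+$ and $\phi^-$ the values of $sa/(s+a)$ at $a=c$ and $a=\eta$. Both have argument in $(0,\pi/4]$ and modulus in $[\eta/\sqrt2,c]$, and $\chi:=|\phi^+/\phi^-|>1$ depends only on $c$ and $\eta$. Using principal branches, let
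\[
\bar\phi:=\exp\Big(\frac1r\sum_{j=1}^r\log\phi_j\Big).
\]
Then $|\bar\phi|\le c$ and $\operatorname{Re}\bar\phi\ge\eta/2$.

For $3c\epsilon\le1/2$, the continuous map $Z\mapsto1+\epsilon(s-\bar\phi Z^{1/r})$ sends the disc $|Z-1|\le3c\epsilon$ into itself. Let $Z$ be a fixed point, which exists by Brouwer's theorem, and let $\zeta:=Z^{1/r}$. We have $|\zeta-1|\le2|Z-1|=O(\epsilon)$. Thus $Z=1+\epsilon(s-\bar\phi)+O(\epsilon^2)$, and for small $\epsilon_0$,
\begin{equation}\label{eq:Z}
\tfrac12\le|\zeta|^r=|Z|\le\exp(-\eta\epsilon/4).
\end{equation}
Define $\Psi_j:=\prod_{i=1}^{j-1}(\zeta\bar\phi/\phi_i)$. Then $\Psi_{j+r}=Z\Psi_j$, so
\[
E_j(\Psi)=\big((1-Z)/\epsilon+s-\zeta\bar\phi\big)\Psi_j=0 .
\]
The product $\prod_{i\le j}|\bar\phi/\phi_i|$ is $r$-periodic in $j$. For $0\le j\le r$ it equals $\chi^{j\lfloor r/2\rfloor/r-\lfloor j/2\rfloor}$, and this exponent lies in $[-\frac12,\frac12]$. Hence $|\Psi_j|\asymp|\zeta|^j$.

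Let $\Pi_j:=\Psi_j$ for $j\le n$ and $\Pi_j:=0$ for $j>n$. For $j\le n$,
\[
E_j(\Pi)=\epsilon^{-1}\Psi_{j+r}\mathbf 1_{\{j>n-r\}}+\phi_n\Psi_{n+1}\mathbf 1_{\{j=n\}},
\]
so $\sum_{j\le n}|E_j(\Pi)|\lesssim(r/\epsilon)|\zeta|^n$. If $r=1$, the left side of \eqref{eq:dual} is at least $|\Pi_1|=1$. If $r\ge2$, then $|\Psi_{j+1}|\le\chi^{-1/2}|\Psi_j|$ for every marked $j$, so that side is $\gtrsim n|\zeta|^{n/2}$. In both cases, Lemma~\ref{lem:dual} and \eqref{eq:Z} give
\begin{equation}\label{eq:low1}
\Gamma^*\gtrsim\epsilon N|\zeta|^{-n/2}\ge\epsilon N\exp\Big(\frac{\eta\epsilon n}{8r}\Big).
\end{equation}
This proves (b) whenever $\rho\lesssim\epsilon/r$, and in particular when $\omega=0$.

\emph{Step 2: unequal gains.} Let $r\ge2$ and $\omega>0$. We now take $s=c$ and define $\zeta$, $Z$, $\Psi$ and $\Pi$ anew. As $a_j$ ranges over $[\eta,c]$, the number $c-\phi_j=c^2/(c+a_j)$ ranges over an interval, which we write as $[f_0-2\delta,f_0+2\delta]$ with $\delta>0$.

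Set $\epsilon_j:=\epsilon$ for marked $j$ and $\epsilon_j:=\epsilon-\omega/2$ otherwise. These gains satisfy \eqref{eq:assk}. We have $\epsilon_j-\epsilon_{j-1}=\omega\sigma_j/2$, where $\sigma_j=1$ if $j$ is marked, $\sigma_j=-1$ if $j-1$ is marked, and $\sigma_j=0$ otherwise. The last case occurs only when $r$ is odd and $j\equiv1\pmod r$. The mean of $\sigma_j^2$ over a period is $\bar\sigma:=2\lfloor r/2\rfloor/r\in[\frac23,1]$. Over any range of consecutive indices, the sums of $\sigma_j$ and of $\sigma_j^2-\bar\sigma$ have modulus at most $1$.

For small $\epsilon_0$, there is a unique $\zeta\in(0,1)$ with
\begin{equation}\label{eq:zeta}
(1-\zeta)(1-Z)=\delta\bar\sigma\omega/2,\qquad Z:=\zeta^r .
\end{equation}
Since $1-Z\asymp\min\{1,r(1-\zeta)\}$, we have
\begin{equation}\label{eq:zetasize}
1-\zeta\asymp\omega+\sqrt{\omega/r},\qquad\text{and hence}\qquad \rho\asymp\epsilon/r+(1-\zeta).
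\end{equation}
Let $C_0$ be a large constant, fixed below in terms of $c$ and $\eta$, and require $C_0\epsilon_0\le1/2$. If $1-Z\le C_0\epsilon$, then $r(1-\zeta)\le-\log Z\le2C_0\epsilon$. In that case $\rho\lesssim\epsilon/r$, and \eqref{eq:low1} suffices. Assume therefore that $1-Z>C_0\epsilon$. Then $1-\zeta\ge C_0\epsilon/r$, so $1-\zeta\gtrsim\rho$.

Define
\[
F_j:=(\delta\sigma_j-f_0)\zeta^j,\qquad
\Psi_j:=\frac1{1-Z}\sum_{i\ge j}\epsilon_i(F_i-F_{i+1}).
\]
Because $F_{j+r}=ZF_j$, telescoping gives
\begin{equation}\label{eq:tele}
\sum_{i=j}^{j+r-1}k_i(\Psi_i-\Psi_{i+1})=F_j .
\end{equation}
Summation by parts, followed by Abel's inequality with the bounded partial sums noted above, yields
\[
(1-Z)\Psi_j=\epsilon_jF_j+\frac\omega2\sum_{i>j}(\delta\sigma_i^2-f_0\sigma_i)\zeta^i
=\frac{\delta\bar\sigma\omega}{2(1-\zeta)}\,\zeta^j+O(\epsilon\zeta^j).
\]
By \eqref{eq:zeta}, $\Psi_j=\zeta^j(1+O(1/C_0))$, where the implied constant does not depend on $C_0$. Now set
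\[
\phi_j:=\frac{F_j+c\Psi_j}{\Psi_{j+1}},\qquad\text{so that}\qquad
c-\phi_j=f_0-\delta\sigma_j+O\big(1/C_0+1-\zeta\big).
\]
Choose $C_0$ large and then $\epsilon_0$ small, so that the error term is at most $\delta$ in modulus. Each $\phi_j$ then corresponds to a slope $a_j\in[\eta,c]$, and $E_j(\Psi)=0$ by \eqref{eq:tele}.

Let $\Pi_j:=\Psi_j-\Psi_{n+1}$ for $j\le n$ and $\Pi_j:=0$ for $j>n$. For $j\le n$,
\[
E_j(\Pi)=-(c-\phi_j)\Psi_{n+1}-\frac{F_{n+1}-F_{j+r}}{1-Z}\,\mathbf 1_{\{j+r>n+1\}},
\]
so $\sum_{j\le n}|E_j(\Pi)|\lesssim\big(n+r/(1-Z)\big)\zeta^n$. For marked $j$ and small $\epsilon_0$,
\[
F_j-F_{j+1}=\big(\delta(1+\zeta)-f_0(1-\zeta)\big)\zeta^j\ge\delta\zeta^j .
\]
The left side of \eqref{eq:dual} is therefore $\gtrsim\epsilon n\zeta^{n/2}/(1-Z)$. Using Lemma~\ref{lem:dual} and $1-Z\le r(1-\zeta)$, we conclude that
\[
\Gamma^*\gtrsim\frac{\epsilon n\,\zeta^{-n/2}}{r+n(1-Z)}
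\ge\frac{\epsilon n}r\cdot\frac{\exp(n(1-\zeta)/2)}{1+n(1-\zeta)}
\gtrsim\epsilon N\exp\big(n(1-\zeta)/4\big).
\]
Since $1-\zeta\gtrsim\rho$, this completes the proof.
\end{proof}

\begin{Remark}
Theorem~\ref{thm:lower} remains true if one requires $b_i>0$ for $i<n$, as in \cite{wu}. Part (a) prescribes only $d_n$. In part (b), move each pair $(a_i,b_i)=(a_i,0)$, $i<n$, slightly towards $(c,(c-\eta)/2)$. This preserves \eqref{eq:assd}, and $\mathcal T(s)$ depends continuously on the slopes. For $r=1$, Step~1 reduces to the familiar geometric amplification under predecessor following \citep{seiler}.
\end{Remark}

Theorems~\ref{thm:main} and~\ref{thm:lower} identify both the high-gain limit and the size of the control gains needed to approach it.

\begin{Corollary}\label{cor}
For fixed $n$ and $r$, $\Gamma^*/\epsilon\to N/\eta$ as $\epsilon\to0$, uniformly in $\omega\le\epsilon$. Along a sequence of parameters with $\epsilon\le\epsilon_0$, the ratio $\Gamma^*/(\epsilon N)$ is bounded
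\begin{itemize}
\item[(i)] for $\omega=0$, if and only if $\epsilon n/r$ is bounded;
\item[(ii)] for $\omega=\epsilon$ and $r\ge2$, if and only if $\epsilon n^2/r$ is bounded.
\end{itemize}
\end{Corollary}

\begin{proof}
The limit follows from \eqref{eq:upper} and Theorem~\ref{thm:lower}(a). By Theorem~\ref{thm:lower}(b), the ratio is bounded exactly when $n\rho$ is. Now use \eqref{eq:rho} and $\epsilon n/r\le\epsilon n\le\epsilon n^2/r$.
\end{proof}

For $r\ge2$, an estimate $\Gamma^*\le C\epsilon\sqrt m$ therefore cannot hold with $C$ independent of $n$ and $r$. The worst-case gain is also not monotone in the range: for $n\ge3$, the limit of $\eta\Gamma^*/\epsilon$ is $1$ at $r=1$, $n$ at $r=2$, and $2$ at $r=n$. The reason is that the high-gain term in \eqref{eq:protocol} acts only on the sum of $r$ consecutive entries of $q$, in which errors of opposite sign cancel.

\section{An $\mathcal L_\infty$ string stability result}\label{sec:string}

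Since Theorem~\ref{thm:main} is global and has no offset, it applies directly to string stability. Consider a family of platoons, one for each $n\ge2$. The range, the control gains and the spacing maps may depend on $n$, but $c$ and $\eta$ are common to the family. We use the notion of \citet[Def.~1]{wu}.

\begin{Definition}
The family is $\mathcal L_\infty$ string stable if there are class $\mathcal K$ functions $\alpha_1,\alpha_2$, independent of $n$, such that all solutions satisfy
\[
\sup_{t\ge0}|\xi(t)|\le\alpha_1\Big(\max\big\{|\xi(0)|,\ \max_i|v_i(0)-v_0(0)|\big\}\Big)+\alpha_2\Big(\esssup_{t\ge0}|w(t)|\Big).
\]
\end{Definition}

\begin{Theorem}\label{thm:string}
Suppose that the $n$th platoon uses \eqref{eq:protocol} with a range $r_n\ge2$, any spacing maps satisfying \eqref{eq:assd}, and equal control gains $k^{(n)}\ge k_*$. Then the family is $\mathcal L_\infty$ string stable if and only if
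\[
\sup_n\ \frac{n}{r_nk^{(n)}}<\infty .
\]
\end{Theorem}

\begin{proof}
Take $\epsilon=1/k^{(n)}$ and $\omega=0$. If the supremum is finite, then $\epsilon N$ and $n\rho$ are bounded. Moreover, $|z(0)|\le\max_i|v_i(0)-v_0(0)|+2c|\xi(0)|$. Thus \eqref{eq:thmx} with $\alpha=0$ gives the required estimate with linear $\alpha_1$ and $\alpha_2$.

Conversely, start from the equilibrium and apply the unit disturbance that leads to \eqref{eq:static}. String stability gives $\alpha_2(1)\ge\epsilon N/c\ge n/(c\,r_nk^{(n)})$ for all $n$.
\end{proof}

\begin{Remark}
A fixed gain $k\ge k_*$ and identical spacing maps thus give string stability as soon as the range is a fixed fraction of the length. By comparison, the design in \citet[Thm.~4]{wu} broadcasts the velocity of the leader and requires $a_i-b_i\ge i\eta$, so its slopes grow along the string. The restriction on the control gains in Theorem~\ref{thm:string} cannot simply be dropped. For fixed $k\ge1/\epsilon_0$, the proof of Theorem~\ref{thm:lower}(b) with $\omega=\epsilon=1/k$ gives heterogeneous linear platoons with $k_i\in\{k,2k\}$ whose disturbance gain grows exponentially in $n$, even for $r=n$.
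\end{Remark}

\section{Numerical example}\label{sec:num}

The constant $k_*$ is conservative, and for a given design it is better to test Proposition~\ref{prop:sg} directly. The simulations of \cite{wu} use $k_i=5$ and
\[
d_i=0.5\tanh(0.18\,\xi_i-0.18\,\xi_{i+1})+0.1\,\xi_i,
\]
where we set $\xi_{n+1}:=0$. Here $\eta=0.1$, $c=0.19$, $\epsilon=0.2$ and $\omega=0$. Take $\lambda=1.4$ and $\alpha=0.003$. Then $\eta_\lambda=0.064$, and $\lambda\Delta\ge0.399$ for every $r\ge1$. Hence
\[
\ell\le\frac{0.38\cdot0.316}{0.061}\cdot\frac{0.2}{0.399}<0.99 .
\]
This design is therefore globally exponentially input-to-state stable for every length and every range.

For these maps, $|d_n|\le0.5+0.1|\xi_n|$. Scaling up the disturbance in the proof of Theorem~\ref{thm:lower}(a) gives $\Gamma\ge10N/k$ for equal gains $k\ge k_*$. Together with \eqref{eq:upper}, this shows that $k\Gamma\to10N$ as $k\to\infty$. For $n=10$ and $r=1,2,3,10$, the limits are $10$, $100$, $70$ and $20$, respectively.

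\section{Conclusions}

Under the slope conditions \eqref{eq:assd}, the protocol \eqref{eq:protocol} is globally exponentially input-to-state stable once the control gains exceed a constant independent of the length and the range. Above a further such constant, its worst-case disturbance gain is $\epsilon N\exp(\Theta(n\rho))$ up to constant factors. For $r\ge2$, equal gains of order $n/r$ suffice to keep the exponential factor bounded, whereas arbitrary unequal gains must be at least of order $n^2/r$. The exponential lower bounds concern the worst case over the class and are not asserted for every choice of spacing maps. We have not determined the best constant in the exponent or the smallest gain threshold, and communication delays remain to be studied.

\end{document}
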